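\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\val}{\mathrm{v}}
\newcommand{\Nv}{N_{\val}}
\newcommand{\ds}{d^\star}
\newcommand{\epsb}{\bar{\epsilon}}
\newcommand{\lamb}{\bar{\lambda}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xv}{\mathbf{X}^{\val}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
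\newcommand{\W}{\mathbf{W}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bvarphi}{\bm{\varphi}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\beps}{\bm{\epsilon}}

\title{A Short Variational Proof of No Underestimation\\ in Kernel-Guided Degree Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse identification of polynomial dynamics becomes cheaper when the degree of each component is known. The KINDy method of Itani and Faulwasser estimates this degree by kernel ridge regression and validation. Their main theorem states that, under two rank conditions, the estimate is at least the true degree once noise and regularization are small. Its proof analyzes the ridge estimator through a singular value decomposition. We prove the same theorem by two comparisons: in training, the fit of the true degree does at least as well as the true function, and in validation, the selected model does at least as well as that fit. The argument needs no spectral analysis and applies unchanged to any nonnegative penalty. A separate short calculation recovers all noise and regularization thresholds that the original proof provides.
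\end{abstract}

\section{Introduction}
Sparse regression identifies a dynamical system by choosing a few terms from a library of candidate functions \citep{brunton2016,rudy2017}. For a library of monomials, the maximal degree must be fixed first. Too large a degree costs computation, whereas too small a degree removes the true model from the search. \citet{itani2026} address this choice with kernel-guided sparse identification of nonlinear dynamics (KINDy). It runs kernel ridge regression (KRR) with polynomial kernels of several degrees and keeps the degree with the least validation error. Their main result \citep[Theorem~6]{itani2026} says that, under two rank conditions and for small noise and regularization, this degree is never too small.

Such one-sided behavior is familiar in model selection. In linear regression with large samples, common forms of cross-validation discard models that are too small but may retain models that are too large \citep{shao1993,zhang1993}. A similar pattern occurs for several order selection rules when the sample size is fixed and the noise vanishes \citep{ding2011,mariani2015,kallummil2018}. KINDy adds the complication that its features may be linearly dependent, so that the matrices inverted by KRR can become singular as the regularization vanishes. The proof of \citet{itani2026}, which is the only one we know of, handles this by diagonalizing the estimator. It bounds the effects of noise and of regularization separately and compares their sum with a lower bound on the validation error of the smaller degrees.

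In this paper, we show that none of these estimates is needed, because it suffices to know that training and validation are both minimizations. Comparing each minimizer with a single competitor proves the full statement (Theorem~\ref{thm:main}). Comparison with the true solution is a classical device. It is the usual first step in the convergence theory of Tikhonov regularization \citep{engl1989,engl1996}, and it underlies the basic inequality for the lasso \citep[Ch.~6]{buhlmann2011}. Our contribution is the observation that it replaces the entire spectral analysis here. The two rank conditions keep the roles that they have in \citet{itani2026}.

Section~\ref{sec:problem} recalls the selection rule, Section~\ref{sec:main} states the results, Section~\ref{sec:example} examines the hypotheses for the cart-pole, and Section~\ref{sec:conclusion} summarizes. The proofs are collected in Appendix~\ref{app:proofs}.

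\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, $\I$ for the identity matrix, and $\range$ for the column space. If $h$ is a scalar function and $\X=(\x_1,\dots,\x_N)$ is a list of points, then $h(\X)\in\R^N$ is the vector with entries $h(\x_i)$.

\section{Problem formulation}
\label{sec:problem}
We use the setting of \citet{itani2026}. The unknown system $\dot{\x}=\mathbf{f}(\x)$ evolves on $\Xc\subseteq\R^n$, and a known map $\g\colon\Xc\to\R^{n_g}$ of \emph{generators} defines the \emph{extended state} $\z(\x)=(\x,\g(\x))$. Degrees are selected component by component, so we fix one component $f=f_k$ and drop the index $k$. At fixed training points $\X=(\x_1,\dots,\x_N)$ and validation points $\Xv=(\x^{\val}_1,\dots,\x^{\val}_{\Nv})$ in $\Xc$, we observe
\[
  \y=f(\X)+\beps,\qquad \y^{\val}=f(\Xv)+\beps^{\val},
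\]
where $\beps$ and $\beps^{\val}$ are noise vectors. Let
\[
  \Hc_d=\{P\circ\z : P\text{ is a real polynomial of degree at most }d\},\qquad r_d=\dim\Hc_d .
\]
These spaces of functions on $\Xc$ increase with $d$, and $r_d$ is the size of a largest set of monomials in $\z$ of degree at most $d$ that is linearly independent on $\Xc$.

\begin{assumption}
\label{assump:degree}
We have $f\in\Hc_D$ for a known integer $D$. Equivalently, the \emph{true degree} $\ds=\min\{d: f\in\Hc_d\}$ exists and is at most $D$. \hfill$\square$
\end{assumption}

\paragraph{Kernel ridge regression.}
The polynomial kernel factors as $(1+\z(\x)^\top\z(\x'))^d=\bvarphi_d(\x)^\top\bvarphi_d(\x')$, where $\bvarphi_d$ lists positive multiples of all monomials in $\z$ of degree at most $d$. Thus, $\Hc_d$ consists of the functions $\bvarphi_d^\top\cc$. The feature matrices $\bPhi_d$ and $\bPhi_d^{\val}$ have the rows $\bvarphi_d(\x_i)^\top$ and $\bvarphi_d(\x_j^{\val})^\top$, respectively, so their ranges are the images of $\Hc_d$ under $h\mapsto h(\X)$ and $h\mapsto h(\Xv)$. For $\lambda>0$, the KRR model is $h^{d,\lambda}=\bvarphi_d^\top\hat{\cc}$, where $\hat{\cc}$ solves
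\begin{equation}
  \label{eq:ridge}
  \min_{\cc}\ \|\y-\bPhi_d\cc\|^2+\lambda\|\cc\|^2 .
\end{equation}
KINDy computes this model in the dual form
\begin{equation}
  \label{eq:dual}
  \hat{\cc}=\bPhi_d^\top\balpha,\qquad (\K_d+\lambda\I)\balpha=\y,\qquad \K_d=\bPhi_d\bPhi_d^\top .
\end{equation}
The two forms agree, since the strictly convex objective in \eqref{eq:ridge} has the gradient $2\bPhi_d^\top((\K_d+\lambda\I)\balpha-\y)=\mathbf{0}$ at $\bPhi_d^\top\balpha$.

\paragraph{Degree selection.}
Given a finite grid $\Omega\subset(0,\infty)$, KINDy chooses a solution $(\hat d,\hat\lambda)$ of
\begin{equation}
  \label{eq:select}
  \min_{d\in\{1,\dots,D\},\ \lambda\in\Omega}\ \|\y^{\val}-h^{d,\lambda}(\Xv)\|^2 .
\end{equation}
We call $\hat d$ the \emph{selected degree} and $h^{\hat d,\hat\lambda}$ the \emph{selected model}. Ties may be broken arbitrarily.

\paragraph{Problem statement.}
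Show that $\hat d\ge\ds$ when the noise is small and $\Omega$ contains a small element, with thresholds that depend on neither the noise nor the grid.

\section{No underestimation by comparison of minimizers}
\label{sec:main}
The following statement is Theorem~6 of \citet{itani2026} in the present notation.

\begin{theorem}[No underestimation of $\ds$]
\label{thm:main}
Under Assumption~\ref{assump:degree}, suppose that $\ds\ge2$ and
\[
  \textup{(i)}\quad \rank\begin{bmatrix}\bPhi^{\val}_{\ds-1} & f(\Xv)\end{bmatrix}=r_{\ds-1}+1,
  \qquad\quad
  \textup{(ii)}\quad \rank\bPhi_{\ds}=r_{\ds}.
\]
Then there are $\epsb,\lamb>0$ with the following property. If $\|\beps\|_\infty\le\epsb$, $\|\beps^{\val}\|_\infty\le\epsb$, and $\Omega\cap(0,\lamb]\ne\emptyset$, then every solution of \eqref{eq:select} satisfies $\hat d\ge\ds$. \hfill$\square$
\end{theorem}

The proof, given in Appendix~\ref{app:main}, lets the noise and the regularization tend to zero. Since $f$ competes in \eqref{eq:ridge}, the fit of degree $\ds$ approaches $f$ at the training points, and hence everywhere by (ii). Since this fit competes in \eqref{eq:select}, the selected model approaches $f$ at the validation points. By (i), models of smaller degree cannot do so.

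\begin{remark}[Other penalties]
\label{rem:penalty}
The proof uses the penalty only in \eqref{eq:basic}, where it matters only that the penalty is nonnegative and finite. Theorem~\ref{thm:main} therefore remains true if $\|\cc\|^2$ in \eqref{eq:ridge} is replaced by any fixed function $R_d(\cc)$ with values in $[0,\infty)$, provided that each $\hat{\cc}$ is a global minimizer. This includes the lasso \citep{tibshirani1996}, whose estimator is nonlinear in the data, so that the spectral argument does not apply to it. \hfill$\square$
\end{remark}

\paragraph{Explicit thresholds.}
Theorem~\ref{thm:main} asserts only that $\epsb$ and $\lamb$ exist, but its original proof also yields admissible values. The next result, which is not needed for the theorem, shows that these values can be recovered by a short calculation as well.

\begin{proposition}[Admissible $\epsb$ and $\lamb$]
\label{prop:explicit}
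In the setting of Theorem~\ref{thm:main}, let $\delta$ be the distance from $f(\Xv)$ to $\range\bPhi^{\val}_{\ds-1}$. Let $C$ be the least constant such that $\|h(\Xv)\|\le C\|h(\X)\|$ for all $h\in\Hc_{\ds}$, and let $\av$ be the solution of $\K_{\ds}\av=f(\X)$ of least norm. Then $\delta>0$, both $C$ and $\av$ exist, and the conclusion of Theorem~\ref{thm:main} holds for all $\epsb,\lamb>0$ with
\begin{equation}
  \label{eq:threshold}
  C\|\av\|\,\lamb+\big(C\sqrt N+2\sqrt{\Nv}\big)\,\epsb<\delta .
\end{equation}
\hfill$\square$
\end{proposition}

The proof in \citet[Appendix~A.1]{itani2026} arrives at \eqref{eq:threshold} with $\|\W\|$ in place of $C$ and $\|f(\X)\|/s^2$ in place of $\|\av\|$. There, $\W$ satisfies $\bPhi^{\val}_{\ds}=\W\bPhi_{\ds}$, and $s^2$ is the least positive eigenvalue of $\K_{\ds}$. Since $C\le\|\W\|$ and $\|\av\|\le\|f(\X)\|/s^2$, every pair of thresholds admitted by that proof is admitted by \eqref{eq:threshold}.

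\section{Example: Cart-pole system}
\label{sec:example}
\paragraph{Setup.}
The cart-pole of \citet{itani2026} has four states, one of which is the angle $\theta$, and the three generators $\sin\theta$, $\cos\theta$, and $1/(1+\tfrac12\sin^2\theta)$. Its two accelerations have the true degrees $4$ and $5$. We take their sample sizes $N=1000$ and $\Nv=500$, with points drawn independently and uniformly from a box in $\R^4$.

\paragraph{Singularity at $\lambda=0$.}
The identity $\sin^2\theta+\cos^2\theta=1$ makes the columns of $\bPhi_{\ds}$ dependent. Its rows are dependent as well, since it has at most $\binom{12}{5}=792<N$ columns. Hence, $\bPhi_{\ds}^\top\bPhi_{\ds}$ and $\K_{\ds}$ are both singular, and one cannot simply set $\lambda=0$ in the primal or dual solution formula. The comparison argument is unaffected, as it uses neither formula.

\paragraph{Rank conditions.}
For $r$ linearly independent real-analytic functions on $\R^4$, the determinant of their values at $r$ points is a real-analytic function on $\R^{4r}$ that is not identically zero. The zero set of such a function has measure zero \citep{mityagin2020}. We apply this to a basis of $\Hc_{\ds-1}$ together with $f$, and to a basis of $\Hc_{\ds}$. Since $r_{\ds-1}+1\le\binom{11}{4}+1=331\le\Nv$ and $r_{\ds}\le792\le N$, conditions (i) and (ii) hold with probability one.

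\section{Conclusion}
\label{sec:conclusion}
We derived the no-underestimation guarantee of KINDy from two comparisons of minimizers, under the original hypotheses. The proof dispenses with the singular value decomposition, the separate estimates for noise and regularization, and the matching of upper and lower error bounds. It also shows that the guarantee does not depend on the ridge penalty. Like the original theorem, it makes no claim about overestimation of the degree.

\paragraph{Generative AI Use.}
This manuscript, including its proofs, was written by the AI system Claude.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Suppose that $\epsb=\lamb=1/m$ fails for every $m\ge1$. Then there are data $\y_m\to f(\X)$ and $\y_m^{\val}\to f(\Xv)$, and grids containing values $\lambda_m\to0$, for which a selected model $q_m$ lies in $\Hc_{\ds-1}$. Let $h_m=h^{\ds,\lambda_m}$ be the fit of the true degree to $\y_m$.

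\smallskip
\noindent\textbf{Step 1 (Training).}
Write $f=\bvarphi_{\ds}^\top\cc^\star$. Comparing the minimizer of \eqref{eq:ridge} with $\cc^\star$ and dropping the minimizer's nonnegative penalty gives
\begin{equation}
  \label{eq:basic}
  \|\y_m-h_m(\X)\|^2\le\|\y_m-f(\X)\|^2+\lambda_m\|\cc^\star\|^2\longrightarrow0 .
\end{equation}
Hence, $h_m(\X)\to f(\X)$. By (ii), the linear map $h\mapsto h(\X)$ on $\Hc_{\ds}$ has rank $\dim\Hc_{\ds}$ and is therefore injective. On this space, $h(\Xv)$ is thus a linear, hence continuous, function of $h(\X)$, so $h_m(\Xv)\to f(\Xv)$.

\smallskip
\noindent\textbf{Step 2 (Validation).}
Since $\ds\le D$, the model $h_m$ competes in \eqref{eq:select}, which gives
\[
  \|\y_m^{\val}-q_m(\Xv)\|\le\|\y_m^{\val}-h_m(\Xv)\|\longrightarrow0 .
\]
Hence, $f(\Xv)=\lim_m q_m(\Xv)$ lies in the closed subspace $\range\bPhi^{\val}_{\ds-1}$, whose dimension is at most $r_{\ds-1}$. This contradicts (i).
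\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit}}
\begin{proof}
As in Appendix~\ref{app:main}, condition (i) gives $\delta>0$, and (ii) makes $h(\Xv)$ a linear function of $h(\X)$ on $\Hc_{\ds}$, whose norm is $C$. Write $\K=\K_{\ds}$. The vector $\av$ exists because $f(\X)\in\range\bPhi_{\ds}=\range\K$. In the language of inverse problems, this is a source condition \citep{engl1996}.

Let the noise be bounded by $\epsb$, and fix $\lambda\in\Omega\cap(0,\lamb]$. Put $h=h^{\ds,\lambda}$ and $\uv=\balpha-\av$, with $\balpha$ from \eqref{eq:dual}. Then $\K\uv=h(\X)-f(\X)$ and $\K\uv+\lambda\uv=\beps-\lambda\av$. Since $\uv^\top\K\uv\ge0$, we have
\[
  \|h(\X)-f(\X)\|=\|\K\uv\|\le\|\K\uv+\lambda\uv\|=\|\beps-\lambda\av\|\le\sqrt N\,\epsb+\|\av\|\,\lamb .
\]
We finish with the comparison of bounds used by \citet{itani2026}. For every $q\in\Hc_{\ds-1}$, the triangle inequality and \eqref{eq:threshold} yield
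\[
  \|\y^{\val}-h(\Xv)\|
  \le C\big(\sqrt N\,\epsb+\|\av\|\,\lamb\big)+\sqrt{\Nv}\,\epsb
  <\delta-\sqrt{\Nv}\,\epsb
  \le\|\y^{\val}-q(\Xv)\| .
\]
Thus, no model of degree below $\ds$ is selected.
\end{proof}
\end{document}
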